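\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{label={\textnormal{(\alph*)}},leftmargin=*,nosep}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dmax}{d_{\mathrm{max}}}
\newcommand{\dmean}{d_{\mathrm{mean}}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{On the limits of delay-induced stabilization in linear retarded differential equations: Asymptotically sharp gain-independent bounds on the spectral abscissa}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds how far delayed terms can move the spectral abscissa of a real linear time-invariant retarded system of dimension $n$ whose delays lie in $[\tau,\rho\tau]$. The bounds involve neither the gains nor the number of delays. If $n\to\infty$ and $\log\rho=o(n)$, the spectral abscissa is at most $(\pi+o(1))n/\tau$ to the left of the rightmost eigenvalue of the non-delayed matrix, and at most $(\pi^2/4+o(1))n/\tau$ to the left of the mean of its eigenvalues. If $n^{-1}\log\rho$ has a finite positive limit, the two constants are given by elliptic integrals. In both regimes they are optimal provided that $\rho\to\infty$, however slowly. As a consequence, in single-delay systems of large dimension, a root of the maximal multiplicity $n(n+3)/2$ is never dominant.
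\end{abstract}

\section{Introduction}

Feedback in engineered and natural systems acts only after the time needed to measure, transmit, and compute. Delayed terms may nevertheless stabilize a system, and additional delays are often introduced on purpose to speed up its decay. Background on time-delay systems can be found in \citet{Hale,MN}.

This paper deals with systems of retarded type of the form
\begin{equation}\label{Syst}
\dot x(t)=A_0x(t)+\sum_{j=1}^N A_jx(t-\tau_j),\qquad \tau\le\tau_j\le\rho\tau,
\end{equation}
where $A_0,\dots,A_N$ are real $n\times n$ matrices, $\tau>0$, and $\rho\ge1$. The characteristic function of \eqref{Syst} is the quasipolynomial
\begin{equation}\label{Delta}
\Delta(s)=\det\Bigl(sI-A_0-\sum_{j=1}^NA_je^{-s\tau_j}\Bigr)=P(s)+\sum_kQ_k(s)e^{-h_ks},
\end{equation}
where $P(s)=\det(sI-A_0)$, $\deg Q_k<n$, and $\tau\le h_k\le n\rho\tau$. The growth rate of solutions is the \emph{spectral abscissa} $\gamma_0=\sup\{\Real s\mid\Delta(s)=0\}$. A root with real part $\gamma_0$ is \emph{dominant}, and \emph{strictly dominant} if it is the only such root. We measure the effect of the delayed terms as follows.

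\begin{defn}
Let $\alpha(A_0)$ be the largest real part of an eigenvalue of $A_0$. The \emph{maximal shift} and the \emph{mean shift} of \eqref{Syst} are
\[
\dmax=\tau\bigl(\alpha(A_0)-\gamma_0\bigr),\qquad \dmean=\tau\bigl(\tfrac1n\tr A_0-\gamma_0\bigr).
\]
\end{defn}

An upper bound on the shifts limits both the decay rate that delayed feedback can produce and the instability that it can overcome.

\citet{MBN20,MBN21} studied scalar equations of order $n$ with one delay, which are systems \eqref{Syst} in companion form. They proved that a real root of the largest possible multiplicity, $2n$, is strictly dominant and equals $\frac1n\tr A_0-n/\tau$. Their design thus has $\dmean=n$. This \emph{multiplicity-induced dominance} has since been established for neutral equations \citep{BMN22}, for first-order equations with two delays \citep{Fueyo}, and, with lower multiplicity, for classes of real-rooted plants \citep{Balogh}.

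A main reason for studying multiple roots is that they minimize the spectral abscissa in several situations, with or without delays \citep{Hayes,Michiels02,Blondel}. For general systems \eqref{Syst}, however, much less is known about the minimum. Classical a priori bounds on the spectrum, such as those of \citet{Mori}, involve the norms of the delayed matrices. The differentiation argument of \citet{Kharitonov}, recalled in Remark~\ref{RemGL}, avoids them, but its bound on $\dmean$ diverges with $N$ and is of order $n\log n$ even for one delay. We therefore address the following questions.
\begin{enumerate}[label={\textbf{(Q\arabic*)}}]
\item How large can the shifts be when the matrices and the number of delays are unrestricted?
\item For single-delay systems, does a root of maximal multiplicity still dominate and give the largest mean shift?
\end{enumerate}
Our main result, Theorem~\ref{Main}, bounds both shifts in terms of $n$ and $\rho$ only. It determines their suprema to leading order whenever $n,\rho\to\infty$ and $n^{-1}\log\rho$ converges to a finite limit. In particular, for large $n$, additional delays can multiply the value $\dmean=n$ by any factor below $\pi^2/4$ with bounded $\rho$, whereas any factor above $\pi^2/4$ requires exponentially large $\rho$. The answer to (Q2) is affirmative for $n=2$ and negative for large $n$.

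Section~\ref{SecTwo} treats single-delay systems of dimension two. Section~\ref{SecMain} states and proves the main result, and Section~\ref{SecEx} illustrates it. We write $\mathbb C_+$ for the closed right half-plane, call a function \emph{stable} if it has no zero in $\mathbb C_+$, and set $\widehat f(s)=\int f(t)e^{-st}\,dt$.

\section{Motivating example: Second-order case}\label{SecTwo}

For $N=1$ and $\tau_1=\tau$, one has $h_k=k\tau$ and $\deg Q_k\le n-k$ in \eqref{Delta}. By the P\'olya--Szeg\H{o} bound \citep[Part III, Problem 206.2]{PS}, multiplicities are then at most $n(n+3)/2$. For $n=2$ this bound is attained, and the result improves on the scalar design.

\begin{thm}\label{ThmTwo}
Let $n=2$, $N=1$, $\tau_1=\tau$, $s_0\in\mathbb R$, and
\[
A_0=s_0I+\frac1\tau\begin{pmatrix}7&5\\-9/2&-2\end{pmatrix},\qquad
A_1=\frac{e^{s_0\tau}}\tau\begin{pmatrix}2&1\\9/2&2\end{pmatrix}.
\]
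Then $s_0$ is a strictly dominant root of multiplicity $5$, and $\dmean=5/2$.
\end{thm}

In the variable $z=\tau(s-s_0)$ one has $\tau^2\Delta(s)=p(z,e^{-z})$, where
\[
p(z,w)=z^2-5z+\tfrac{17}2-4(z+2)w-\tfrac12w^2.
\]
This is a generalized Pad\'e form in the sense of \citet{Butcher}, and the proof below is a count of the kind used for order stars \citep{Wanner}.

\begin{lem}\label{LemTwo}
If $\omega\in\mathbb R\setminus\{0\}$ and $|w|\le1$, then $p(i\omega,w)\ne0$.
\end{lem}

\begin{proof}
Write $p(i\omega,w)=c_0+c_1w+c_2w^2$. By the Schur--Cohn test, it suffices that $|c_0|^2-|c_2|^2>|\bar c_0c_1-c_2\bar c_1|$. The two sides equal $\omega^4+8\omega^2+72$ and $4|18-7\omega^2+i\omega(18-\omega^2)|$, and the difference of their squares is $\omega^8$.
\end{proof}

\begin{rem}\label{RemGL}
If $\Delta$ is stable and $h$ is its largest delay, then $\Delta'+h\Delta$ is stable \citep{Kharitonov}. Removing the delayed terms one after the other in this way leaves a stable polynomial, whose roots have a negative sum. After a translation, this gives
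\begin{equation}\label{GL}
\dmean\le\sum_k(1+\deg Q_k)\,\tau/h_k.
\end{equation}
Hence $\dmean=n$ is optimal for scalar single-delay equations, and $\dmean=5/2$ is optimal for single-delay systems of dimension two. In dimension $n$, \eqref{GL} allows $\dmean\sim n\log n$. We shall see that the true order is $n$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{ThmTwo}]
A Taylor expansion gives $p(z,e^{-z})=z^5/30+O(z^6)$. Let $f(z)=p(z,e^{-z})/p(z,0)$, which tends to $1$ at infinity in $\mathbb C_+$. By Lemma~\ref{LemTwo}, for $\omega\ne0$, $f(i\omega)$ is a product of two numbers with positive real part, so it avoids $(-\infty,0]$. On the boundary of $\{\Real z>0,\ \varepsilon<|z|<1/\varepsilon\}$, the argument of $f$ thus changes by $-5\pi+o(1)$ along the small semicircle and by less than $2\pi$ along the rest. Since $p(z,0)$ has two roots in this region, $p(z,e^{-z})$ has at most $2-\frac32+o(1)$, that is, none.
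\end{proof}

\section{Main result}\label{SecMain}

For $0\le a<b$, set
\begin{equation}\label{LM}
L(a,b)=\int_0^a\sqrt{\frac{a^2-x^2}{b^2-x^2}}\,dx,\qquad
M(a,b)=\frac1\pi\int_a^b\sqrt{\frac{x^2-a^2}{b^2-x^2}}\,dx.
\end{equation}
As shown in Section~\ref{SecPot}, for each $\ell\ge0$ there is a unique pair $(a,b)$ with $L=\ell$ and $M=1$, and the functions
\[
\beta(\ell)=b,\qquad\theta(\ell)=\frac{b^2-a^2}4
\]
are continuous and increase strictly to infinity. For $\ell=0$ one has $a=0$, and so
\[
\beta(0)=\pi,\qquad\theta(0)=\pi^2/4.
\]

\begin{thm}\label{Main}
\leavevmode
\begin{enumerate}
\item There is an absolute constant $C\ge1$ such that every system \eqref{Syst} satisfies
\[
\dmax\le n\beta(\ell),\qquad\dmean\le n\theta(\ell)+1,\qquad\text{with }\ \ell=\tfrac1n\log\bigl(Cn^4\rho\log(e\rho)\bigr).
\]
\item Assume that $\rho_n\to\infty$ and $n^{-1}\log\rho_n\to\ell\in[0,\infty)$. Then, for all large $n$, there is an exponentially stable real equation
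\begin{equation}\label{Scalar}
y^{(n)}(t)+\sum_{k=0}^{n-1}a_ky^{(k)}(t)+\sum_{j=1}^Nc_jy(t-\tau_j)=0,\qquad\tau\le\tau_j\le\rho_n\tau,
\end{equation}
with $N$ depending on $n$, such that $\dmax/n\to\beta(\ell)$ and $\dmean/n\to\theta(\ell)$.
\end{enumerate}
\end{thm}

\begin{cor}\label{CorThreshold}
Let $r_n(c)$ be the infimum of the $\rho$ for which some system \eqref{Syst} of dimension $n$ has $\dmax\ge cn$. If $c<\pi$, then $\limsup r_n(c)<\infty$. If $c>\pi$, then $n^{-1}\log r_n(c)\to\beta^{-1}(c)>0$. The same holds for $\dmean$, with $\pi^2/4$ and $\theta$ in place of $\pi$ and $\beta$.
\end{cor}

\begin{proof}
If $c<\pi$ and $r_n(c)\to\infty$ along a subsequence, part (b) with a slowly growing $\rho_n$ gives a contradiction. If $c>\pi$, apply (a) and (b) to $\rho_n=e^{\ell n}$ with $\ell$ on either side of $\beta^{-1}(c)$. The argument for $\dmean$ is identical.
\end{proof}

\begin{cor}
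Let $N=1$ and $\tau_1=\tau$. If $s_0$ is a root of $\Delta$ of multiplicity $n(n+3)/2$, then $s_0$ is real and $\tau(\gamma_0-s_0)\ge n\log n-C'n$, with $C'$ absolute. In particular, $s_0$ is not dominant when $n$ is large.
\end{cor}

\begin{proof}
The operator $\prod_{k=1}^n(1+\frac1{k\tau}\frac d{ds})^{n+1-k}$ has order $n(n+1)/2$ and annihilates the delayed terms of $\Delta$. It therefore maps $P$ to $(s-s_0)^n$. Comparing the coefficients of $s^{n-1}$ gives
\[
\tau\bigl(\tfrac1n\tr A_0-s_0\bigr)=\sum_{k=1}^n\frac{n+1-k}k\ge n\log n-n,
\]
whereas $\dmean=O(n)$ by Theorem~\ref{Main}(a).
\end{proof}

\begin{rem}
Theorem~\ref{Main} does not identify the best constants for a fixed $\rho$. For single-delay systems, we only know that the supremum of $\dmean$ lies between $n$ and $(\pi^2/4+o(1))n$. No estimate is claimed for the gains or the robustness of \eqref{Scalar}.
\end{rem}

To prove Theorem~\ref{Main}, we first replace stability by a positivity condition on $P$ alone. We then turn this condition into an inequality for a logarithmic potential, and finally construct polynomials that nearly achieve equality. From now on, time is rescaled so that $\tau=1$.

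\subsection{Stability and positivity}

For a real monic polynomial $P$ with roots $p_j$, let $\kappa_P(t)=\sum_je^{p_jt}$. Let $\mathcal K_P$ be the self-adjoint operator on $L^2(0,1)$ with kernel $\kappa_P(|t-u|)$, and let $\Lambda(P)$ be the least $\lambda\ge0$ such that $\mathcal K_P\ge-\lambda I$. By Young's inequality, and because a constant positive kernel is positive semidefinite,
\begin{equation}\label{Easy}
\Lambda(P)\le2\|\kappa_P\|_{L^1(0,1)},\qquad\Lambda(sP)\le\Lambda(P).
\end{equation}
We write $f\equiv g$ if $f(s)-g(s)=O(e^{-\Real s})$ uniformly on some right half-plane. The next lemma is modelled on the use of positivity in explicit formulas of number theory \citep{Odlyzko}.

\begin{lem}\label{LemPos}
\leavevmode
\begin{enumerate}
\item Let $\Phi$ be holomorphic and bounded on $\mathbb C_+$, with $\Phi\equiv P'/P$ and $\Real\Phi\ge-\lambda/2$ on $i\mathbb R$, where $\lambda\ge0$. Then $\Lambda(P)\le\lambda$.
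\item If $\Delta=P+\sum_kQ_ke^{-h_ks}$ is real and stable, with $\deg Q_k<\deg P$ and $1\le h_k\le H$, then $\Lambda(P)\le H$.
\end{enumerate}
\end{lem}

\begin{proof}
For $f\in L^2(0,1)$, one has $\Phi\widehat f=\widehat y$ with $y\in L^2(0,\infty)$. Since $P'/P$ is the Laplace transform of $\kappa_P$ on $(0,\infty)$, the Paley--Wiener theorem gives $y(t)=\int_0^t\kappa_P(t-u)f(u)\,du$ on $(0,1)$. Hence
\[
\langle\mathcal K_Pf,f\rangle=2\Real\langle y,f\rangle=\frac1\pi\int_{\mathbb R}\Real\Phi(i\omega)\,|\widehat f(i\omega)|^2d\omega\ge-\lambda\|f\|^2,
\]
which proves (a). For (b), the function $e^{-Hs}\Delta(-s)/\Delta(s)$ is holomorphic and bounded on $\mathbb C_+$ and unimodular on $i\mathbb R$. Its modulus is thus at most $1$ on $\mathbb C_+$. Taking the normal derivative of its log-modulus on $i\mathbb R$ gives $-H-2\Real(\Delta'/\Delta)\le0$, and (a) applies to $\Phi=\Delta'/\Delta$.
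\end{proof}

For Theorem~\ref{Main}(b) we need a converse. Its proof uses an extension argument going back to \citet{Krein} and the barycentric discretization of \citet{Yul}.

\begin{lem}\label{LemReal}
For every real monic $P$ of degree $n\ge1$, there are finitely many $c_j\in\mathbb R$ and $\tau_j\in[1,\Lambda(P)+104]$ such that $P(s)+\sum_jc_je^{-\tau_js}$ is stable.
\end{lem}

\begin{proof}
Let $\lambda=\Lambda(P)+1$ and $H=\lambda+100$. Choose $\eta>0$ such that $P_\eta(s)=P(s-\eta)$ satisfies $\Lambda(P_\eta)<\lambda$, and let $\kappa=\kappa_{P_\eta}$.

\emph{Step 1: Extension.} We claim that $\kappa|_{[0,1]}$ has a real, smooth, compactly supported extension $\kappa_1$ to $[0,\infty)$ with $\lambda+2\Real\widehat\kappa_1(i\omega)>0$ for all $\omega\in[0,\infty]$. Otherwise, the Hahn--Banach theorem in $C([0,\infty])$ yields a nonzero positive measure $\mathfrak m$ such that, for all extensions $\kappa_1$,
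\[
\lambda\mathfrak m(\{\infty\})+\lambda\phi(0)+2\int_0^\infty\kappa_1\phi\,dt\le0,\qquad\phi(t)=\int_{[0,\infty)}\cos(\omega t)\,d\mathfrak m(\omega).
\]
This forces $\phi=0$ on $[1,\infty)$. By \citet{Boas}, a continuous positive definite function vanishing outside $(-1,1)$ has the form $\int f(t+u)\overline{f(u)}\,du$ with $f\in L^2(0,1)$. The inequality becomes $\lambda\mathfrak m(\{\infty\})+\lambda\|f\|^2+\langle\mathcal K_{P_\eta}f,f\rangle\le0$, so $\mathfrak m=0$, a contradiction.

The Fej\'er means of $\kappa_1(|t|)$ converge uniformly and are uniformly Lipschitz. Normalize them to take the value $n$ at $0$. Taking one of high order, and using dominated convergence, we obtain a real, even, continuous, compactly supported $\psi\ge-\lambda/(2\pi)$ with $\int\psi=n$ such that
\[
u_0(t)=\frac1t\Bigl(\int e^{i\omega t}\psi(\omega)\,d\omega-\kappa(t)\Bigr)\quad\text{satisfies}\quad\|u_0\|_{L^1(0,1)}\le\frac1{10}.
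\]

\emph{Step 2: Discretization.} Choose an integer $r$ such that $J=[-2\pi r/H,2\pi r/H]$ contains the support of $\psi$. Divide $J$ into $n+2r$ intervals of unit mass for the density $\psi+H/(2\pi)$, with barycenters $\omega_j$. Doing the same for the density $H/(2\pi)$ gives $2r$ barycenters $\omega_l'$, which are odd multiples of $\pi/H$. All the intervals have length at most $2\pi/100$.

A probability measure on an interval, minus the unit mass at its barycenter, is the second derivative of a function supported in that interval, with values between $0$ and its length. Thus
\[
\psi-\sum_j\delta_{\omega_j}+\sum_l\delta_{\omega_l'}=D'',
\]
with $D$ even, compactly supported, and $|D|\le2\pi/100$. The rational function $R(s)=\prod_j(s-i\omega_j)/\prod_l(s-i\omega_l')$ is real. By Frullani's formula, $\log(P_\eta/R)$ is, for large $\Real s$, the Laplace transform of
\[
\frac1t\Bigl(\sum_je^{i\omega_jt}-\sum_le^{i\omega_l't}-\kappa(t)\Bigr)=u_0(t)+t\int e^{i\omega t}D(\omega)\,d\omega,\qquad t>0.
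\]

\emph{Step 3: Correction.} Set
\[
u(t)=u_0(t)\mathbf 1_{[0,1]}(t)+(1-|t-1|)_+\int e^{i\omega t}D(\omega)\,d\omega.
\]
Then $P_\eta/R\equiv e^{\widehat u}$. The Fourier transform of $(1-|t-1|)_+$ has $L^1$ norm $2\pi$, so $|\widehat u|\le\frac1{10}+\frac{4\pi^2}{100}<\frac12$ on $\mathbb C_+$. Write $e^{\widehat u}=1+\widehat u_1$ with $u_1\in L^1(0,\infty)$, and let $u_2=\chi u_1$, where $\chi=\mathbf 1_{[0,1]}*\mathbf 1_{[-1,1]}$. The function $\chi$ equals $1$ on $[0,1]$ and vanishes beyond $2$, and its Fourier transform has $L^1$ norm at most $2\pi\sqrt2$. Hence $|\widehat u_2|\le\sqrt2(e^{1/2}-1)<1$ on $\mathbb C_+$. It follows that
\[
\Delta_1(s)=R(s)(1+e^{-Hs})(1+\widehat u_2(s))
\]
is entire, has no zero with $\Real s>0$, and satisfies $\Delta_1/P_\eta\equiv1$.

\emph{Step 4: Regularization.} The function $\Delta_2(s)=\Delta_1(s+\eta)$ is stable. By the Paley--Wiener--Schwartz theorem, $\Delta_2-P$ is the Laplace transform of a real distribution supported in $[1,H+2]$. As $s\to\infty$ in $\mathbb C_+$, one has $\Delta_2/P=1+e^{-H(s+\eta)}+o(1)$, so $|\Delta_2-P|<|P|$ outside a compact subset of $\mathbb C_+$.

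Let $\phi_0$ be a smooth probability density supported in $[0,1]$. Since $|\widehat\phi_0|\le1$ on $\mathbb C_+$, the function $P+(\Delta_2-P)\widehat\phi_0(\varepsilon s)$ is stable for small $\varepsilon$. It equals $P+\widehat g$, with $g$ smooth and supported in $[1,H+3]$. The Riemann sums of $\widehat g$ are uniformly bounded on $\mathbb C_+$ and converge locally uniformly, so a fine enough one preserves stability.
\end{proof}

\subsection{Two extremal measures}\label{SecPot}

Let $F=(b^2-a^2)/4$ and $k=a/b$. Let $K,E$ be the complete elliptic integrals of modulus $k$, and $K',E'$ those of modulus $\sqrt{1-k^2}$. Then \eqref{LM} reads
\[
L=b\bigl(E-(1-k^2)K\bigr),\qquad\pi M=b(E'-k^2K').
\]
The derivatives of $L/b$ and $\pi M/b$ in $k$ are $kK$ and $-kK'$. As $k$ goes from $0$ to $1$, the first quantity increases from $0$ to $1$ and the second decreases from $1$ to $0$. Hence $(a,b)\mapsto(L,M)$ is a homeomorphism onto $[0,\infty)\times(0,\infty)$, $\beta$ is strictly increasing, and $\ell\le\beta(\ell)\le C_1(1+\ell)$ with $C_1$ absolute. From
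\[
dL=kK\,da-(K-E)\,db,\qquad\pi\,dM=-kK'da+E'db
\]
and Legendre's relation $EK'+E'K-KK'=\pi/2$, one obtains
\begin{equation}\label{dF}
dF=bE\,dM+\frac b\pi(K'-E')\,dL.
\end{equation}
So $\theta$ is strictly increasing. If $M$ increases with $L>0$ fixed, then $k$ decreases, and both $b$ and $bE$ increase. By \eqref{dF}, $F$ is then convex in $M$. Using homogeneity, we conclude that, for $a>0$,
\begin{equation}\label{Convex}
M\le n\quad\Longrightarrow\quad b\le n\beta(L/n)\ \text{ and }\ F+bE\,(n-M)\le n^2\theta(L/n).
\end{equation}

For a measure $\sigma$ on $(0,\infty)$, let $G_\sigma(\zeta)=\int\log|(\zeta+x)/(\zeta-x)|\,d\sigma(x)$ be its Green potential in the right half-plane. On $[a,b]$, define
\[
d\mu=\frac1\pi\sqrt{\frac{x^2-a^2}{b^2-x^2}}\,dx\qquad\text{and, if }a>0,\qquad d\nu=\frac1\pi\sqrt{\frac{b^2-x^2}{x^2-a^2}}\,dx.
\]
The measure $\mu$ has mass $M$ and first moment $F$. Since $L\le a$, this gives $\theta(\ell)\ge\ell$. Let $q(\zeta)=\sqrt{(\zeta^2-a^2)/(\zeta^2-b^2)}$, with the principal branch. Taking $x^2$ as variable of integration, one finds
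\[
2\partial_\zeta G_\mu=1-q,\qquad2\partial_\zeta G_\nu=1/q-1.
\]
Both potentials are continuous and vanish on $i\mathbb R$. Moreover, $0<q<1$ on $(0,a)$, and $q$ has purely imaginary boundary values on $(a,b)$. Therefore
\begin{equation}\label{v}
v(\zeta):=L+G_\mu(\zeta)-\Real\zeta\quad\text{is positive on }[0,a)\text{ and zero on }[a,b],
\end{equation}
and, since $\int_0^adx/q=bE$,
\begin{equation}\label{Dual}
G_\nu(x)\le bE-x,\qquad G_{\mu+\nu}(x)\le bE-L\qquad(0\le x\le b),
\end{equation}
with equality in both on $[a,b]$. Finally, $\Real q>0>\Imag q$ in the open first quadrant. So, off the real axis, $v$ decreases strictly with $\Real\zeta$ and with $|\Imag\zeta|$.

\subsection{The upper bounds}

The following estimate is in the spirit of the power sum inequalities of \citet{Turan} and \citet{Nazarov}. The projection of the roots onto the real axis follows an idea of Beurling \citep[see][Chapter 3]{Ahlfors}.

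\begin{lem}\label{LemPow}
Let $P$ be real and monic of degree $n$, with $\Lambda(P)\le H$, $H\ge1$, and $b:=\max_j\Real p_j>1$. Let $\sigma$ be the sum of unit masses at those $\Real p_j$ that exceed $1$. Then
\[
G_\sigma(x)\ge x-\log(52n^2Hb)\qquad(0<x<b).
\]
\end{lem}

\begin{proof}
Sums and products below run over the roots with $\Real p_j>1$. Let $\kappa_+(t)=\sum e^{p_jt}$ and $\kappa_e(t)=\kappa_+(t)+\kappa_+(-t)$. On $[-1,1]$, $|\kappa_e(t)-\kappa_P(|t|)|\le en$. The self-adjoint operator on $L^2(0,1)$ with kernel $\kappa_e(t-u)$ is thus bounded below by $-(H+en)$. Its rank and its trace are at most $2n$. Bounding its Hilbert--Schmidt norm by the sum of the moduli of its eigenvalues, we get
\[
\Bigl(2\int_0^1(1-t)\kappa_e(t)^2dt\Bigr)^{1/2}\le2n+4n(H+en)\le17n^2H.
\]
Let $t_0=1-1/b$. Since $\|\kappa_+\|_{L^2(-\infty,0)}\le n/\sqrt2$, it follows that
\begin{equation}\label{Norm}
\|\kappa_+\|_{L^2(-\infty,t_0)}\le19n^2H\sqrt{b/2}.
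\end{equation}
Set
\[
Y(s)=\sum\frac{e^{p_jt_0}}{p_j-s},\qquad B(s)=\prod\frac{s-p_j}{s+\bar p_j},
\]
and let $\|\cdot\|_x$ be the $L^2(d\omega/2\pi)$ norm on the line $s=x+i\omega$. On $i\mathbb R$ one has $Y(s)=\int_{-\infty}^{t_0}\kappa_+(t)e^{s(t_0-t)}dt$, so $\|Y\|_0$ is the left-hand side of \eqref{Norm}.

Take $x\in(0,b)$, which we may assume is not an atom of $\sigma$. The function $YB$ belongs to the Hardy space $H^2$ of the right half-plane, and $1/|B|\le e^{G_\sigma(x)}$ on $\Real s=x$. Hence $\|Y\|_x\le e^{G_\sigma(x)}\|Y\|_0$. Number the roots so that $\Real p_1=b$. By the residue theorem,
\[
\sum_{\Real p_j>\max(x,1)}\frac1{p_j-p_1+2b}=\frac1{2\pi i}\int_{x-i\infty}^{x+i\infty}\frac{Y(s)e^{-t_0s}}{s-p_1+2b}\,ds.
\]
All terms on the left have positive real part, and one equals $1/(2b)$. The Cauchy--Schwarz inequality gives
\[
\frac1{2b}\le\frac{e^{G_\sigma(x)-t_0x}\|Y\|_0}{\sqrt{2b}}\le\frac{19}2n^2He^{G_\sigma(x)-t_0x}.
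\]
The lemma follows since $t_0x\ge x-1$ and $19e<52$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}(a)]
Translating $s$ by any $\gamma>\gamma_0$ replaces $A_0$ by $A_0-\gamma I$ and makes $\Delta$ stable. It therefore suffices to prove, for stable $\Delta$, that
\[
b:=\max_j\Real p_j\le n\beta(\ell),\qquad\sum_j\Real p_j\le n^2\theta(\ell)+n.
\]
We may assume $b>1$. By Lemmas~\ref{LemPos}(b) and~\ref{LemPow}, $G_\sigma(x)\ge x-L_0$ on $(0,b)$, where $L_0=\log(52n^3\rho b)$. We claim that
\begin{equation}\label{Claim}
b\le n\beta(L_0/n),\qquad\int x\,d\sigma\le n^2\theta(L_0/n).
\end{equation}
If $L_0\ge b$, this follows from $\beta(\ell),\theta(\ell)\ge\ell$. Otherwise, choose $a\in(0,b)$ with $L(a,b)=L_0$. By \eqref{v}, $G_\sigma\ge G_\mu$ on $(a,b)$. The symmetry of the kernel and \eqref{Dual} give
\begin{align*}
(bE-L_0)\,n&\ge\int G_{\mu+\nu}\,d\sigma\ge\int G_{\mu+\nu}\,d\mu=(bE-L_0)\,M,\\
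bE\,n-\int x\,d\sigma&\ge\int G_\nu\,d\sigma\ge\int G_\nu\,d\mu=bE\,M-F.
\end{align*}
Thus $M\le n$ and $\int x\,d\sigma\le F+bE(n-M)$, and \eqref{Convex} yields \eqref{Claim}.

In particular $b\le C_1(n+\log(52n^3\rho b))$, which implies $b\le C_2n\log(e\rho)$ with $C_2$ absolute. So $L_0\le n\ell$ for a suitable $C$. We conclude by the monotonicity of $\beta$ and $\theta$ and the inequality $\sum_j\Real p_j\le\int x\,d\sigma+n$.
\end{proof}

\subsection{Sharpness}

The above proof suggests that the roots of an extremal $P$, divided by $n$, should be distributed like $\mu$. We place them on a thin curve around $[a,b]$, as zeros of a function close to $1$ far to the right. The Cauchy integral below is the classical device for building entire functions bounded outside a strip \citep[Part III, Problems 158--160]{PS}.

\begin{lem}\label{LemS}
Let $0\le a<x_0<b$, $\Pi=\{\Real\zeta\ge x_0\}$, and $\Omega_n\to\infty$. There are $\varepsilon_n\to0$ and, for large $n$, functions $S_n$ holomorphic near $\Pi$ and real on the real axis, with the following properties.
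\begin{enumerate}
\item The zeros of $S_n$ in $\Pi$ are interior to $\Pi$ and lie within distance $\varepsilon_n$ of $[x_0,b]$. Their counting measure, divided by $n$, converges weakly to $\mu|_{[x_0,b]}$.
\item On $\partial\Pi$, and at the points of $\Pi$ farther than $\varepsilon_n$ from $[x_0,b]$,
\[
|S_n'/S_n|\le n\Omega_n\min\bigl\{1,\ e^{n(v+\varepsilon_n)-\Real\zeta}\bigr\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: A conformal coordinate.} Let $w(\zeta)=\int_b^\zeta q$. Then $w-\zeta$ is holomorphic off $[-b,b]$, including at infinity. On $\mathcal H=\{\Real\zeta>a\}\setminus(a,b]$ one has $\Real w=-v>0$, and $w(x\pm i0)=\pm i\pi\mu([x,b])$ on the slit. The upper half of $\mathcal H$ is convex and $\Real w'>0$ there, so on that half $w$ is injective and $\Imag w>0$. By symmetry, $w$ is conformal on $\mathcal H$ and opens the slit into the segment $i(-\pi M,\pi M)$. Let $\varphi$ be its inverse, extended continuously to this segment.

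Fix $a<x_2<x_1<x_0$ and a small $\delta>0$. Since $v=L-\Real\zeta+o(1)$ at infinity and $L\le a$, the set $\{\Real\zeta\ge x_2,\ v\ge-2\delta\}$ is compact and shrinks to $[x_2,b]$ as $\delta\to0$. The level curve $\Gamma=\{\Real\zeta\ge x_1,\ v=-\delta/4\}$ is an analytic arc around the slit, with endpoints outside $\Pi$. We orient it with the slit on its left. It divides $\Pi$ into an inner part $\Pi_{\rm in}$, where $v>-\delta/4$, and an outer part $\Pi_{\rm out}$.

\emph{Step 2: Construction.} By Runge's theorem, there is a real polynomial $g_0$ such that $g(\zeta)=\zeta+g_0(1/\zeta)$ satisfies
\begin{align*}
|g-w|&\le\delta/10&&\text{on }\{\Real\zeta\ge x_2,\ v\le-\delta/8\},\\
\Imag g'&<0&&\text{on }\Sigma=\{x_0+iy\mid y>0,\ -2\delta\le v\le-\delta/2\}.
\end{align*}
Along $\Sigma$, $\Real g$ increases strictly and equals $\delta$ at one point $\zeta_*$, where $\Imag g$ is close to $\pi\mu([x_0,b])>0$. Let $m$ be the least real number with $m\ge n+1$ and $m\Imag g(\zeta_*)\in2\pi\mathbb Z$. Then $m-n$ is bounded. Set
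\[
V=e^{-m(g-\delta)},\qquad h(\zeta)=\frac1{2\pi i}\int_\Gamma\frac{du}{V(u)(u-\zeta)}.
\]
On a neighborhood of $\Gamma$ independent of $n$, $1/V$ is holomorphic and bounded by $e^{-m\delta/2}$. Pushing the contour away from $\zeta$, we see that $h$ and $h'$ are $O(e^{-m\delta/2})$, uniformly on $\Pi\setminus\Gamma$ and on $\{v\le-\delta/2\}$. Define
\[
S=V(1+h)\ \text{ on }\Pi_{\rm in},\qquad S=1+V(1+h)\ \text{ on }\Pi_{\rm out}.
\]
The inner boundary value of $h$ on $\Gamma$ exceeds the outer one by $1/V$. So $S$ is holomorphic near $\Pi$, and it is real on the real axis by symmetry.

\emph{Step 3: Zeros.} For large $n$, $S$ has no zero in the closure of $\Pi_{\rm in}$. Its zeros in $\Pi_{\rm out}$ are the solutions of
\[
g-\tfrac1m\log(1+h)=\delta+iy,\qquad y\in\tfrac\pi m(2\mathbb Z+1).
\]
The left-hand side differs from $w$ by less than $\delta/8$, so every such zero satisfies $|w-\delta-iy|<\delta/8$. For small $\delta$, this implies $|y|\le\pi\mu([x_1,b])$. Conversely, for each such $y$, Rouch\'e's theorem in the $w$-plane gives exactly one solution with $|w-\delta-iy|<\delta/8$, and it is simple. Its distance to $\varphi(iy)$ tends to $0$ with $\delta$, uniformly in $y$ and in large $n$. For $x\ge x_1$, the number of $y$ with $\varphi(iy)\ge x$ is $m\mu([x,b])+O(1)$.

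\emph{Step 4: Logarithmic derivative.} One has
\[
\frac{S'}S=\Bigl(-mg'+\frac{h'}{1+h}\Bigr)\frac{V(1+h)}S,
\]
and $g'$ is bounded on $\Pi$. The last factor equals $1$ on $\Pi_{\rm in}$. On $\Pi_{\rm out}$, it is $O(\min\{1,|V|\})$ wherever $V$ stays away from $-1$. This is the case where $v\ge-\delta/2$ or $v\le-2\delta$, since there $|\Real g-\delta|\ge\delta/4$. It is also the case on $\Sigma$, where $V=e^{-z}$ with $z=m(g-g(\zeta_*))$ and $|z|\le C_\delta|\Real z|$, and by symmetry on the conjugate segment.

Now $|V|\le e^{m(v+2\delta)}$ on $\Pi_{\rm out}$, while $v+2\delta>0$ on $\Pi_{\rm in}$. Also $m\ge n+1$, and on $\Pi$ one has $v\le0$ with $v+\Real\zeta$ bounded. Hence, on $\partial\Pi$ and on $\Pi\cap\{v\le-2\delta\}$,
\[
|S'/S|\le C_\delta'\,n\min\bigl\{1,\ e^{n(v+2\delta)-\Real\zeta}\bigr\}.
\]
Both assertions follow by letting $\delta\to0$ slowly enough as $n\to\infty$.
\end{proof}

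\begin{proof}[Proof of Theorem~\ref{Main}(b)]
Fix a small $\eta>0$ and choose $(a,b)$ with $L=(1-\eta)\ell$ and $M=1-\eta$. Then $b=(1-\eta)\beta(\ell)$ and $F=(1-\eta)^2\theta(\ell)$. We construct, for large $n$, a real monic $P$ with
\begin{equation}\label{Goal}
\begin{gathered}
\deg P\le n,\qquad\Lambda(P)\le\rho_n-104,\\
\max_j\Real p_j\ge(b-\eta)n,\qquad\sum_jp_j\ge(F-\eta)n^2.
\end{gathered}
\end{equation}
This suffices. Indeed, by \eqref{Easy}, we may multiply $P$ by a power of $s$ to reach degree $n$. Lemma~\ref{LemReal} then gives an equation \eqref{Scalar} with $\gamma_0<0$, and so with $\dmax\ge(b-\eta)n$ and $\dmean\ge(F-\eta)n$. It remains to let $\eta\to0$ slowly and use part (a).

Take $x_0>a$ close to $a$, apply Lemma~\ref{LemS} with $\Omega_n=\min\{n,\rho_n/3\}$, and let $\zeta_1,\dots,\zeta_d$ be the zeros of $S_n$ in $\Pi$. Since $M<1$, one has $d\le n$ for large $n$.

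\medskip
\emph{Case $\ell=0$.} Here $a=0$. As roots of $P$, take all $p_j=n(\zeta_j-x_0)$, together with $-\bar p_j$ for each $j$ such that $\Real\zeta_j\le2x_0$. By Lemma~\ref{LemS}(a), $\deg P/n\to\mu([x_0,b])+\mu([x_0,2x_0])$, the largest real part of a root is $n(b-x_0+o(1))$, and the sum of the roots is $n^2(\int_{2x_0}^b(x-x_0)\,d\mu+o(1))$. For small $x_0$, this gives all of \eqref{Goal} except the bound on $\Lambda(P)$.

The function
\[
\Phi(s)=\frac{P'(s)}{P(s)}-\frac1n\frac{S_n'}{S_n}\Bigl(x_0+\frac sn\Bigr)
\]
is holomorphic and bounded on $\mathbb C_+$, and $\Phi\equiv P'/P$. On $i\mathbb R$, a pair $p_j,-\bar p_j$ contributes nothing to $\Real(P'/P)$, and every other root contributes at least $-1/(nx_0)$. By Lemma~\ref{LemPos}(a), $\Lambda(P)\le2\Omega_n+2/x_0\le\rho_n-104$ for large $n$.

\medskip
\emph{Case $\ell>0$.} We move some of the $\zeta_j$ so as to make their power sum small. Choose $a_1\in(x_0,b)$ with $L_1:=L(a_1,b)<\ell$, which is possible for $x_0$ close to $a$. Let $\mu_1$ and $v_1$ be associated with $(a_1,b)$.

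\emph{Step 1: The unperturbed sum.} Let $\mathcal G$ be the positively oriented boundary of the half-strip $\{\Real\zeta\ge x_0,\ |\Imag\zeta|\le1\}$. For $0<t<1$, the residue theorem and Fubini's theorem give
\[
\frac1{nt}\sum_{j=1}^d(e^{n\zeta_jt}-1)=\frac1{2\pi i}\int_{\mathcal G}\frac{S_n'(\zeta)}{S_n(\zeta)}\int_0^\zeta e^{nut}du\,d\zeta=\int e^{nut}d\xi_0(u).
\]
Here the inner path follows $[0,x_0]$ and then $\mathcal G$, and $\xi_0$ is a complex measure on $[0,x_0]\cup\mathcal G$. Its density on $[0,x_0]$ is $d$. At $u\in\mathcal G$, its density is bounded by the integral of $|S_n'/S_n|$ over the part of $\mathcal G$ beyond $u$. Now $v\ge0$ on $[0,x_0]$, and $v$ decreases along $\mathcal G$ away from $x_0$. So Lemma~\ref{LemS}(b) yields, uniformly in $u$,
\begin{equation}\label{Xi}
|d\xi_0(u)|\le e^{n(v(u)+o(1))-\Real u}\,|du|.
\end{equation}

The function $v_1-v$ is continuous on $\mathbb C_+$ and harmonic off $[a,b]$. It equals $L_1-L>0$ on $i\mathbb R$ and at infinity, is positive on $[a,a_1)$, and vanishes on $[a_1,b]$. By the minimum principle, $v_1-v\ge c$ on $[0,x_0]\cup\mathcal G$ for some $c>0$. Inside the half-strip, fix two nested contours around $[a_1,b]$, symmetric about the real axis, on which $|v_1|\le c/10$. Call the outer one $\mathcal C$ and the inner one $\mathcal C'$.

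\emph{Step 2: The movable zeros.} Since $\mu_1\le\mu$, we can select a subfamily of the $\zeta_j$, invariant under conjugation, that accumulates only on $[a_1,b]$ and whose counting measure divided by $n$ tends to $\mu_1$. We leave out a rightmost zero and its conjugate. Let $U$ be the monic polynomial with the selected roots, and set
\[
Z(\zeta)=e^{n(L_1-\zeta)}\,U(-\zeta)/U(\zeta).
\]
Then $|Z|=e^{nL_1}$ on $i\mathbb R$, and $n^{-1}\log|Z|\to v_1$ uniformly on $\mathbb C_+$ outside any neighborhood of $[a_1,b]$. Let $u$ lie outside $\mathcal C'$, with $\Real u>0$, and let $0<t<1$. The residue theorem and Jordan's lemma give
\begin{equation}\label{Interp}
Z(u)e^{nut}-\frac1{2\pi i}\oint_{\mathcal C'}\frac{Z(\zeta)e^{n\zeta t}}{u-\zeta}\,d\zeta=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{Z(\zeta)e^{n\zeta t}}{u-\zeta}\,d\zeta=:r_u(t).
\end{equation}
By Plancherel's theorem, $\|r_u\|_{L^2(0,1)}\le e^{nL_1}(\Real u)^{-1/2}$.

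\emph{Step 3: A fixed point.} Let $\mathcal B$ be the set of functions $f=R/U$, with $R$ a real polynomial and $\deg R<\deg U$, such that $|f|\le e^{-cn/2}$ on $\mathcal C$. This is a compact convex subset of a finite-dimensional space. For $f\in\mathcal B$, all roots of $U+R$ lie inside $\mathcal C$, by Rouch\'e's theorem. Let $P_f$ be the real monic polynomial whose roots are $n$ times the roots of $U+R$ and $n$ times the unselected $\zeta_j$. The argument principle and an integration by parts give
\begin{equation}\label{Pert}
\begin{split}
\frac{\kappa_{P_f}(t)-d}{nt}&=\int e^{nut}d\xi_0-\frac1{2\pi i}\oint_{\mathcal C}e^{nut}\log(1+f)\,du\\
&=\int e^{nut}d\xi_f-\frac1{2\pi i}\oint_{\mathcal C}e^{nut}f\,du,
\end{split}
\end{equation}
where $\xi_f$ is the sum of $\xi_0$ and the measure $\frac1{2\pi i}(f-\log(1+f))\,du$ on $\mathcal C$. By \eqref{Xi} and the inequality $|f-\log(1+f)|\le|f|^2$, uniformly in $f\in\mathcal B$,
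\begin{equation}\label{Small}
\int\bigl(1+(\Real u)^{-1/2}\bigr)\frac{|d\xi_f(u)|}{|Z(u)|}\le e^{-n(9c/10-o(1))}.
\end{equation}
For $z$ outside $\mathcal C'$, define
\[
(\mathcal Tf)(z)=\frac1{2\pi i}\oint_{\mathcal C'}\frac{Z(\zeta)}{z-\zeta}\int\frac{d\xi_f(u)}{Z(u)(u-\zeta)}\,d\zeta.
\]
The inner integral is holomorphic inside $\mathcal C$, so $\mathcal Tf$ is a sum of principal parts at the roots of $U$. It thus has the form $R/U$ with $\deg R<\deg U$, and it is real by symmetry. By \eqref{Small}, $|\mathcal Tf|\le e^{-n(8c/10-o(1))}$ on $\mathcal C$. For large $n$, the continuous map $\mathcal T$ therefore sends $\mathcal B$ into itself, and Brouwer's theorem provides $f=\mathcal Tf$.

Insert this $f$ in the last term of \eqref{Pert} and use \eqref{Interp}. We obtain
\[
\frac{\kappa_{P_f}(t)-d}{nt}=\int\frac{r_u(t)}{Z(u)}\,d\xi_f(u).
\]
By \eqref{Easy}, \eqref{Small}, and $L_1<\ell$, it follows that $\Lambda(P_f)\le2n+2ne^{nL_1}\le\rho_n-104$ for large $n$. The rightmost zero has not moved, and its real part tends to $b$. The sums of the roots of $U+R$ and of $U$ differ by $-\frac1{2\pi i}\oint_{\mathcal C}\log(1+f)\,du=o(1)$. The sum of the roots of $P_f$ is thus $n^2(\int_{x_0}^bx\,d\mu+o(1))$. For $x_0$ close to $a$, $P_f$ satisfies \eqref{Goal}.
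\end{proof}

\section{Illustrative example}\label{SecEx}

Table~\ref{Tab} lists some values of the sharp constants. In the case $a/b=1/\sqrt2$, one has $K=K'$ and $E=E'$, so $\ell=\pi$. Legendre's relation then gives
\[
\beta(\pi)=4K=\frac{\Gamma(1/4)^2}{\sqrt\pi},\qquad\theta(\pi)=2K^2.
\]

\begin{table}[ht]
\centering
\caption{Limits of $\sup\dmax/n$ and $\sup\dmean/n$ when $\rho\to\infty$ and $n^{-1}\log\rho\to\ell$.}
\label{Tab}
\begin{tabular}{cccc}
\toprule
$a/b$&$\ell$&$\beta(\ell)$&$\theta(\ell)$\\
\midrule
$0$&$0$&$3.14$&$2.47$\\
$1/2$&$0.95$&$4.68$&$4.10$\\
$1/\sqrt2$&$3.14$&$7.42$&$6.88$\\
$\sqrt3/2$&$10.39$&$15.46$&$14.95$\\
\bottomrule
\end{tabular}
\end{table}

Consider single-input plants of large order $n$ under state feedback with dead time $\tau$. With the single delay $\tau$, stabilization requires the mean of the poles to be below $n/\tau$, and the design of \citet{MBN20} approaches this limit. With more delays, in a range $[\tau,\rho\tau]$ independent of $n$, some plants with mean pole above $2.46\,n/\tau$ can be stabilized. No plant with mean pole above $2.47\,n/\tau$ can be stabilized unless $\rho$ is exponentially large in $n$, whatever the number of inputs. Reaching $2K^2n/\tau\approx6.88\,n/\tau$ takes $\rho=e^{(\pi+o(1))n}$.

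\end{document}
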